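\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathcal L}
\newcommand{\fN}{\mathfrak N}
\newcommand{\fC}{\mathfrak C}
\newcommand{\fD}{\mathfrak D}
\newcommand{\cV}{\mathcal V}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\up}{\mathrm{up}}
\newcommand{\down}{\mathrm{down}}
\newcommand{\Err}{\mathrm{Err}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}

\title{A sharp, eigengap-free decomposition\\ of the higher-order homology embedding}
\author{Claude}
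\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Meil\u{a} compared the null space of the $k$-Laplacian of a connected sum with the direct sum of the null spaces of its summands. Their bound on the squared error has order $\beta_k\epsilon/\delta$, where $\beta_k$ is the Betti number, $\epsilon$ is the relative weight of the gluing, and $\delta$ is the eigengap of the summands. We remove $\delta$, replace $\epsilon$ by the square of the \emph{net} change caused by the gluing, and replace $\beta_k$ by the mass of the embedding on the cells that the gluing touches. The constant in the resulting inequality is optimal. We also settle their question whether the net change of the degrees alone controls the error: it does if no $k$-cell is created or destroyed, and it does not in general. A second theorem covers necks of arbitrary shape and density and includes the created and destroyed cells. It determines, within a factor of $8$, the largest error that a modification of a given region can cause. On $d$-dimensional grid tori of side $n$, glued inside boxes of side $m$, this error has order $\beta_k(m/n)^d$.
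\end{abstract}

\section{Motivation}
An orthonormal basis $Y$ of the null space of the $k$-Laplacian assigns a vector to each $k$-cell of a complex. This \emph{homology embedding} is used to cluster simplices and points \cite{ES,GS} and to detect short non-trivial loops \cite{CM}. These methods rely on separate topological parts of the data occupying nearly separate subspaces. Chen and Meil\u{a} \cite{CM} formalized this property for connected sums by treating the gluing as a perturbation of the Laplacian.

Their estimate is informative only if the relative weight of the gluing is smaller than the eigengap of the summands. That eigengap typically tends to zero as a discretization is refined, while the relative weight of the gluing need not. Moreover, their experiments show an accurate decomposition even for dense necks, which the estimate does not explain.

We work with cohomology classes instead of perturbing the Laplacian. The harmonic representative of a class minimizes an energy. After the cells of the neck are eliminated, the glued and unglued problems minimize over the same affine space, and only the inner product differs. This leads to sharp bounds without a global eigengap (Section~\ref{sec:main}). We derive explicit rates for surfaces and grids in Section~\ref{sec:app} and give lower bounds in Section~\ref{sec:ex}. The proofs are in the Supplement.

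\section{Background in Hodge theory and topology}
\paragraph{Complexes and the $k$-Laplacian.}
Fix $k\ge1$. Complexes are finite, and either simplicial or cubical. Homology $H_k$ and cohomology $H^k$ have real coefficients. A \emph{coface} of an $\ell$-cell is an $(\ell+1)$-cell containing it. An $(\ell+1)$-cell has $\lambda_\ell$ faces of dimension $\ell$, where $\lambda_\ell=\ell+2$ for simplices and $\lambda_\ell=2\ell+2$ for cubes. Let $B_\ell$ be the boundary matrices and $W_\ell=\diag(w_\ell)$ positive weights. Following \cite{HJ,CM}, set
\[
A_\ell=W_{\ell-1}^{-1/2}B_\ell W_\ell^{1/2},\qquad
\LL^{\down}=A_k^\top A_k,\qquad \LL^{\up}=A_{k+1}A_{k+1}^\top,\qquad
\LL=\LL^{\down}+\LL^{\up}.
\]
We often drop the subscript $k$. Subscripts that are sets select rows or blocks, $\|\cdot\|$ is the Euclidean or spectral norm, and $M^+$ is the pseudoinverse of $M$.

\paragraph{Hodge decomposition and homology embedding.}
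The cocycles are $\ker B_{k+1}^\top$ and the coboundaries are $\im B_k^\top$. The space of vectors indexed by $k$-cells is the orthogonal sum
\[
\im A_k^\top\oplus\cH\oplus\im A_{k+1},\qquad \cH=\ker\LL,
\]
of \emph{gradients}, \emph{harmonic vectors} and \emph{curls}. The first two summands form the space $\ker A_{k+1}^\top=W^{1/2}\ker B_{k+1}^\top$ of \emph{curl-free} vectors. The last two form the space $\ker A_k=W^{-1/2}\ker B_k$ of \emph{divergence-free} vectors. Also $\im A_k^\top=W^{1/2}\im B_k^\top$ and $\im A_{k+1}=W^{-1/2}\im B_{k+1}$. The dimension of $\cH$ is the Betti number $\beta=\beta_k$. The homology embedding is a matrix $Y$ whose columns are an orthonormal basis of $\cH$.

\paragraph{Principal angles.}
Let $P,P'$ be the orthogonal projections onto two subspaces. Their principal angles $\theta_1\le\theta_2\le\cdots\le\pi/2$ have as cosines the singular values of $PP'$. Enlarging either subspace does not increase any $\theta_j$. For the non-zero cosines there are orthonormal systems of \emph{principal vectors} $(p_j)$, $(p'_j)$ in the two subspaces with $Pp_j'=\cos\theta_j\,p_j$ and $P'p_j=\cos\theta_j\,p_j'$. If both subspaces have dimension $\beta$, with orthonormal bases $Y,Y'$, then the $\beta$ largest eigenvalues of $P+P'$ are $1+\cos\theta_j$, and
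\begin{equation}\label{eq:procrustes}
\min_{O\text{ orthogonal}}\|YO-Y'\|_F^2=4\sum_{j=1}^\beta\sin^2(\theta_j/2)\le2\beta .
\end{equation}
These last two facts follow from the singular value decomposition of $Y^\top Y'$. The square root of the minimum in \eqref{eq:procrustes} is a metric on subspaces.

\paragraph{Connected sum.}
Take $\kappa$ closed, connected, oriented PL $d$-manifolds, triangulated or cubulated. We form their connected sum by deleting the interiors of disjoint closed $d$-balls, which are subcomplexes, and joining the boundary spheres by tubes $\mathbb S^{d-1}\times[0,1]$ in the pattern of a tree. For $1\le k\le d-1$ the $k$-th Betti numbers add.

\section{Definitions, theoretical aims, and prior works}
\paragraph{Definitions.}
We compare a weighted complex $X$ with a weighted complex $\hat X$, whose associated objects carry hats. In the case of interest, $\hat X$ is the disjoint union of the summands and $X$ is the glued complex. The common cells form a subcomplex $\tilde X$ and have the same orientations in both. As in \cite{CM}, $\fN_\ell$, $\fC_\ell$ and $\fD_\ell$ denote the common, created (only in $X$) and destroyed (only in $\hat X$) $\ell$-cells. When both Betti numbers equal $\beta$, we pad $Y$ and $\hat Y$ with zero rows and put
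\[
\Err_\fN=\min_O\|Y_\fN O-\hat Y_\fN\|_F^2\ \le\ \Err=\min_O\|YO-\hat Y\|_F^2\ \le\ 2\beta,
\]
with minima over orthogonal matrices. The \emph{seam} $S\subseteq\fN$ consists of the common $k$-cells that gain a coface, lose a coface, or change weight. Its \emph{mass} is
\[
\mu=\|\hat Y_S\|_F^2\le\beta .
\]
The \emph{net change} $\epsilon'_\ell$ is the least number with $(1+\epsilon_\ell')^{-1}\le w_\ell/\hat w_\ell\le1+\epsilon'_\ell$ on $\fN_\ell$.

We call the weights \emph{standard} if they are chosen as in \cite{CM}: common $(k+1)$-cells keep their weights, and $w_\ell=|B_{\ell+1}|w_{\ell+1}$ for $\ell=k,k-1$ in each complex. In that case let $\tilde w_k,\tilde w_{k-1}$ be given by the same recursion in $\tilde X$. Let $\epsilon_\ell$ be the least number with $w_\ell,\hat w_\ell\le(1+\epsilon_\ell)\tilde w_\ell$ on $\fN_\ell$. Since $\tilde w_\ell\le w_\ell,\hat w_\ell$, we have $\epsilon'_\ell\le\epsilon_\ell$. Finally, let $\delta$ be the smallest non-zero eigenvalue of $\hat\LL$, and put
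\[
\bar\epsilon=\lambda_k\epsilon_k+\lambda_{k-1}\epsilon_{k-1}.
\]

\paragraph{Theoretical aims.}
Theorem~1 of \cite{CM} assumes standard weights, equal Betti numbers, and that the smallest eigenvalues of the blocks $\LL_{\fC\fC}$ and $\hat\LL_{\fD\fD}$ are much larger than $\delta$.\footnote{This is the form in which their Assumption~2 is used in their proof.} It bounds $\Err_\fN$ by $8\beta/\delta$ times the sum of the squared norms of the perturbations of $\LL^\down$ and $\LL^\up$. With their estimates of these norms inserted, it reads
\begin{equation}\label{eq:CM}
\Err_\fN\le\mathsf{CM}:=\frac{8\beta\,(a^2\lambda_{k-1}^2+b^2\lambda_k^2)}{\delta},
\end{equation}
where
\[
a=2\sqrt{\epsilon_k'}+\epsilon_k'+\bigl(1+\sqrt{\epsilon_k'}\bigr)^2\sqrt{\epsilon_{k-1}'}+4\sqrt{\epsilon_{k-1}},\qquad
b=2\sqrt{\epsilon_k'}+\epsilon_k'+2\epsilon_k+4\sqrt{\epsilon_k}.
\]
In particular $\mathsf{CM}\ge256\,\beta\bar\epsilon/\delta$. The Davis--Kahan variant \cite{YWS} used there gives $\delta^2$ in the denominator; we compare with the printed form \eqref{eq:CM}. Our first aim is the optimal inequality of this kind. The second is to decide whether a bound in terms of the $\epsilon'_\ell$ alone exists, which \cite[Section~4]{CM} leaves open. The third is to treat dense necks and the rows in $\fC\cup\fD$.

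\paragraph{Prior works.}
The subspace structure of the embedding was observed by Ebli and Spreemann \cite{ES}. Grande and Schaub \cite{GS} proved exact recovery for bouquets of spheres that meet in a single point. Basu and Cox \cite{BC} studied the stability of harmonic subspaces along filtrations, and Ann\'e and Takahashi \cite{AT} found the limiting Hodge spectrum of a smooth connected sum with one collapsing summand. We know of no later sharpening of \eqref{eq:CM}.

Several of our ideas have precedents elsewhere. Arnold, Falk and Winther \cite{AFW} bound the distance between the harmonic spaces of a Hilbert complex and of a subcomplex through a cochain projection, without an eigengap. Holst and Stern \cite{HS} extend that framework to changes of inner product, and multiplicative perturbations are the subject of relative perturbation theory \cite{Li}. Our elimination of the neck is related to the Schur complement description of persistent Laplacians \cite{MWW}. The proof of Theorem~\ref{thm:uniform} adapts the hypercircle method of Prager and Synge \cite{PS}. Controlling an arbitrary inclusion by an insulating and a perfectly conducting one is a known device in conductivity problems \cite{KSVW,NV}.

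\section{Main result: connected sum as a change of inner product}\label{sec:main}
Our main theorem has a single assumption, which does not involve the weights.

\begin{assumption}\label{ass:match}
The restriction maps $H^k(X)\to H^k(\tilde X)$ and $H^k(\hat X)\to H^k(\tilde X)$ are injective and have the same image.
\end{assumption}

Thus the two complexes have the same classes when seen from their common part. This holds whenever the gluing happens in a topologically trivial region and preserves the Betti number.

\begin{proposition}\label{prop:match}
Let $X_0$ be a subcomplex of $\hat X$ containing every common $k$-cell that has a created coface. Suppose that $\beta_k(X)=\beta_k(\hat X)$, that $H_k(X_0)\to H_k(\hat X)$ is zero, and that $H_k(\tilde X)\to H_k(\hat X)$ is onto. Then Assumption~\ref{ass:match} holds. In particular, it holds for every connected sum of $d$-manifolds when $1\le k\le d-1$.
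\end{proposition}

The created $k$-cells enter our bound through the matrices
\begin{equation}\label{eq:J}
T=-(\LL^\up_{\fC\fC})^+\LL^\up_{\fC\fN},\qquad J=W_\fN^{1/2}\,T^\top T\,W_\fN^{1/2},
\end{equation}
where $W_\fN$ is the diagonal block of $W_k$ on $\fN$. If $z$ is the restriction of a cocycle to $\fN$, then $z^\top Jz$ is the least weighted energy on $\fC$ of a cocycle extending $z$. Define $\hat J$ in the same way from $\hat X$ and $\fD$. Both matrices are positive semidefinite, vanish outside $S\times S$, and are computed from the modified region alone. The \emph{net change of the extension energy} is
\[
\rho'=\bigl\|\hat W_\fN^{-1/2}(J-\hat J)\hat W_\fN^{-1/2}\bigr\| .
\]

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:match}, with arbitrary positive weights, put $\xi=(1+\rho')\sqrt{1+\epsilon'_k}-1$. There is an orthogonal matrix $O$ such that
\begin{equation}\label{eq:vector}
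\|(Y_\fN O-\hat Y_\fN)u\|\le\xi\,\|\hat Y_Su\|\qquad\text{for all }u\in\R^\beta .
\end{equation}
In particular,
\begin{equation}\label{eq:main}
\Err_\fN\le\Bigl[(1+\rho')\sqrt{1+\epsilon_k'}-1\Bigr]^2\mu .
\end{equation}
For every $k\geq 1$ and all values of $\rho'$ and $\epsilon'_k$, the factor multiplying $\mu$ is the smallest possible.
\end{theorem}

The proof (Supplement~\ref{app:main}) identifies both embeddings with orthonormal bases of one quotient space, taken in two inner products. We then change the extension energy and the diagonal weights one at a time. Optimality is shown in Section~\ref{sec:ex}.

No parameter in Theorem~\ref{thm:main} has to be small, and the weights of the $(k-1)$-cells play no role. Inequality \eqref{eq:vector} applies to each class separately: a harmonic vector that is small on the seam hardly moves. If no $k$-cell is created or destroyed, then $\rho'=0$, and we obtain a bound of the kind asked for in \cite{CM}:
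\[
\Err_\fN\le\tfrac14(\epsilon_k')^2\mu .
\]
In general $\rho'$ cannot be omitted (Proposition~\ref{prop:net}).

\paragraph{Sparse necks.}
To express \eqref{eq:main} through $\epsilon_k$, let $\gamma_+$ be the smallest non-zero eigenvalue occurring in $\LL^\up_{\fC\fC}$ or $\hat\LL^\up_{\fD\fD}$. If there is none, set $\gamma_+=\lambda_k$. For standard weights this number depends only on the inserted and removed pieces.

\begin{corollary}\label{cor:sparse}
Under Assumption~\ref{ass:match} with standard weights, $\rho'\le\lambda_k\epsilon_k/\gamma_+$. If moreover $\lambda_k\epsilon_k\le\gamma_+$, then
\[
\Err_\fN\le4\,(\lambda_k\epsilon_k/\gamma_+)^2\,\mu .
\]
\end{corollary}

Assumption~\ref{ass:match} costs nothing in comparison with \cite{CM}, because it is automatic whenever \eqref{eq:CM} is informative.

\begin{corollary}[Under the hypotheses of \cite{CM}]\label{cor:CM}
Suppose that the weights are standard, that $\beta_k(X)=\beta_k(\hat X)$, and that $\LL_{\fC\fC}\succeq\gamma I$ and $\hat\LL_{\fD\fD}\succeq\gamma I$ for some $\gamma\in[\delta,\lambda_k]$. If $\bar\epsilon<\delta$, then Assumption~\ref{ass:match} holds and $\Err_\fN\le4(\bar\epsilon/\gamma)^2\mu$. In all cases,
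\[
\Err_\fN\le4\beta\min\{1,\bar\epsilon/\delta\}^2\le\mathsf{CM}/64 .
\]
\end{corollary}

\begin{remark}
For loops it is essential to use $\gamma_+$ rather than $\gamma$. Let $k=1$, let $X$ be connected, and suppose that at least two summands retain a vertex. We show in Supplement~\ref{app:cor} that then $\gamma\le2\epsilon_0$. The hypothesis $\gamma\ge\delta$ therefore forces $\bar\epsilon\ge\delta$, so neither \eqref{eq:CM} nor Corollary~\ref{cor:CM} improves on $2\beta$. Theorem~\ref{thm:main} and Corollary~\ref{cor:sparse} have no such obstruction.
\end{remark}

\paragraph{Necks of arbitrary shape and density.}
We next bound the full error knowing only where the gluing happens. Fix $\hat X$ and a set $U$ of its $k$-cells. A \emph{surgery at $U$} is any weighted complex $X$ with $S\cup\fD\subseteq U$ and $\beta_k(X)=\beta_k(\hat X)$. Let $\mathcal Z_U$ and $\mathcal K_U$ be, respectively, the curl-free and the divergence-free vectors of $\hat X$ that vanish on $U$. Let $\alpha_1\le\alpha_2\le\cdots$ be the principal angles between them, and put
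\[
\Theta(U)=\sum_{j=1}^\beta\tan^2(\alpha_j/2).
\]

\begin{theorem}\label{thm:uniform}
\leavevmode
\begin{enumerate}
\item[(i)] For every surgery at $U$, the principal angles $\theta_j$ between $\cH$ and $\hat\cH$ satisfy $\sin(\theta_j/2)\le\tan(\alpha_j/2)$ for $j\le\beta$. Hence $\Err\le4\Theta(U)$.
\item[(ii)] If $\alpha_\beta<\pi/2$, then the supremum of $\Err$ over all surgeries at $U$ is at least $\Theta(U)/2$.
\item[(iii)] Let $G$ and $C$ be matrices whose columns are, respectively, gradients and curls of $\hat X$, with $G_U=C_U=\hat Y_U$. Then $\alpha_\beta<\pi/2$ and $4\Theta(U)\le\|G\|_F^2+\|C\|_F^2$.
\end{enumerate}
\end{theorem}

The proof is in Supplement~\ref{app:uniform}; part (ii) uses only surgeries that reweight $U$. The theorem puts no restriction on the number or the weights of the created cells. It shows that a dense neck does little harm whenever the embedding can be cancelled on $U$ both by a small gradient and by a small curl.

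\section{Applications: triangulated surfaces and cubical grids}\label{sec:app}
The proofs for this section are in Supplement~\ref{app:app}.

\paragraph{Surfaces.}
Let $M_1,M_2$ be closed, connected, oriented triangulated surfaces, where $M_i$ has genus $g_i$ and $n_i$ triangles. Remove a triangle $a_1a_2a_3$ from $M_1$ and a triangle $b_1b_2b_3$ from $M_2$. Join the holes by the \emph{six-triangle tube}, whose triangles are $a_ia_jb_l$ and $b_ib_ja_l$ for $\{i,j,l\}=\{1,2,3\}$. Use standard weights with $w_2\equiv1$, and let $k=1$. Here $\epsilon_1=1$, so \eqref{eq:CM} exceeds the trivial bound.

\begin{proposition}\label{prop:surf}
For this connected sum, $\Err_\fN\le\mu$. If the two triangles are chosen uniformly at random, then
\[
\mathbb E\,\Err_\fN\le4\Bigl(\frac{g_1}{n_1}+\frac{g_2}{n_2}\Bigr).
\]
\end{proposition}

This requires no bound on the vertex degrees and no regularity of the triangulations.

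\paragraph{Grids.}
Let $\hat X$ consist of $\kappa$ copies of the cubical torus $(\mathbb Z/n\mathbb Z)^d$ with constant weights on the $k$-cubes, where $1\le k\le d-1$. Then $\beta=\kappa\binom dk$. Let $U$ consist of the $k$-cubes, in every copy, whose lowest corner lies in $[0,m]^d$.

\begin{proposition}\label{prop:grid}
If $m\ge1$ and $n\ge3m+3$, then every surgery at $U$ satisfies
\[
\Err\le16(d+2)\,\beta\Bigl(\frac{3m+3}{n}\Bigr)^d .
\]
Every surgery at $U$ that removes the interiors of the boxes $[0,m]^d$ satisfies $\Err\ge\beta\bigl((m-1)/n\bigr)^d$.
\end{proposition}

So the worst error per class is proportional to the volume fraction of the gluing region, whatever is glued in. For a fixed neck it decays like $n^{-d}$, whereas the factor $1/\delta$ in \eqref{eq:CM} grows like $n^2$.

\section{Examples}\label{sec:ex}
\paragraph{The constant in Theorem~\ref{thm:main} is optimal.}
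Fix $s\ge1$ and $\rho\ge0$. Let $X$ be a triangulated $k$-sphere with $n$ coherently oriented $k$-simplices of weight $1$, so that $Y=n^{-1/2}\mathbf 1$. Form $\hat X$ by giving one $k$-simplex $\sigma$ the weight $s^2$ and, if $\rho>0$, attaching a cone over $\sigma$ whose $k+1$ new $k$-faces each have weight $(k+1)\rho s^2$. Assumption~\ref{ass:match} holds, because $\hat X$ deformation retracts to $X=\tilde X$.

The cheapest extension of a cochain $z$ takes the values $\pm z_\sigma/(k+1)$ on the new faces. Hence $z^\top\hat Jz=\rho s^2z_\sigma^2$, and we have $S=\{\sigma\}$, $\rho'=\rho$ and $1+\epsilon_k'=s^2$. The coboundaries of $X$ are $\mathbf 1^\perp$. By Lemma~\ref{lem:elim}, with $\hat Q=\hat W_\fN+\hat J$, we may take
\[
\hat Y_\fN=\frac{\hat W_\fN^{1/2}\hat Q^{-1}\mathbf 1}{(\mathbf 1^\top\hat Q^{-1}\mathbf 1)^{1/2}},\qquad n-1\le\mathbf 1^\top\hat Q^{-1}\mathbf 1\le n .
\]
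Thus $Y_\sigma/\hat Y_\sigma\to s(1+\rho)$ as $n\to\infty$. Since $\Err_\fN\ge(Y_\sigma-\hat Y_\sigma)^2$ and $\mu=\hat Y_\sigma^2$, we get $\Err_\fN/\mu\to\xi^2$.

\paragraph{The net change of the degrees is not enough.}
We modify the construction of Proposition~\ref{prop:surf}. Before removing the two chosen triangles, subdivide each into a \emph{cap} of seven triangles, namely a six-triangle tube closed by an inner triangle. The connected sum replaces the two caps, including their inner vertices, by a six-triangle tube. Give the triangles of the caps and of the tube the weight $t\in(0,1]$, give all other triangles the weight $1$, and use standard weights. Let $\Delta$ bound the number of common edges at each $a_i$ and $b_i$.

\begin{proposition}\label{prop:net}
For this connected sum, $\epsilon'_1=\epsilon'_0=0$ and $\epsilon_1=t$. With an absolute constant $c_0$,
\[
\frac{t^2\mu}{6(\sqrt{2\Delta}+4)^2}\le\Err_\fN\le c_0\,t^2\mu .
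\]
If $g_1\ge1$, the triangles can be chosen so that $\mu>0$.
\end{proposition}

The proof is in Supplement~\ref{app:app}. Consequently no bound that vanishes with $\epsilon'_k$ and $\epsilon'_{k-1}$ holds for all connected sums. The proposition also shows that the order $\epsilon_k^2\mu$ of Corollary~\ref{cor:sparse} is attained by connected sums of surfaces.

\paragraph{Equal Betti numbers are not enough.}
A \emph{necklace} is a hollow triangle with a solid triangle of weight $1$ attached along each edge. Let $\tilde X$ be two necklaces sharing one vertex. Fill the first hole with a triangle of weight $t$ to get $\hat X$, and fill the second instead to get $X$. With standard weights, $\beta_1=1$ for both complexes and $\epsilon_0,\epsilon_1\le t$. Each harmonic vector is supported on the unfilled necklace, so $\Err_\fN=2$ for every $t>0$. An eigengap-free bound therefore needs a condition such as Assumption~\ref{ass:match}. Here the up and down Laplacians change by $O(t)$ and $\delta$ has order $t$. So, given only equal Betti numbers, a bound through the squared norms of these changes needs $\delta^2$ in the denominator.

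\section{Conclusion}
The accuracy of the decomposition of the homology embedding is controlled without the eigengap of the summands. For a given neck, Theorem~\ref{thm:main} bounds the error, with the best constant, by two net changes and the mass on the seam. For an unknown neck, Theorem~\ref{thm:uniform} identifies the worst case up to an absolute factor. Both results are deterministic and apply to simplicial and cubical complexes. We have not estimated $\mu$ or $\Theta(U)$ for complexes built from random samples, nor analyzed the independent component analysis that \cite{CM} uses to find the rotation $O$.

\appendix
\section*{Supplementary Material}

\section{Proof of the subspace perturbation bound (Theorem~\ref{thm:main})}\label{app:main}

\subsection{A linear-algebraic form of Assumption~\ref{ass:match}}
Let $\cV,\hat\cV\subseteq\R^\fN$ be the restrictions to $\fN$ of the cocycles of $X$ and of $\hat X$. Let $\cB\subseteq\R^\fN$ be the coboundaries of $\tilde X$. Faces of common cells are common, so $\cB$ is also the restriction of the coboundaries of $X$, and of those of $\hat X$. The images of the two restriction maps in cohomology are $\cV/\cB$ and $\hat\cV/\cB$. Hence Assumption~\ref{ass:match} is equivalent to
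\begin{equation}\label{eq:match}
\cV=\hat\cV,\qquad\dim(\cV/\cB)=\beta_k(X)=\beta_k(\hat X).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:match}]
By duality, $H^k(\hat X)\to H^k(X_0)$ is zero and $H^k(\hat X)\to H^k(\tilde X)$ is injective. So each cocycle of $\hat X$ differs by a coboundary from a cocycle $z$ that vanishes on $X_0$. Extend $z_\fN$ by zero to $\fC$. The result satisfies the cocycle equation on the common $(k+1)$-cells, and it vanishes on all $k$-faces of the created ones. It is thus a cocycle of $X$, which proves $\hat\cV\subseteq\cV$. Now
\[
\beta_k(\hat X)=\dim(\hat\cV/\cB)\le\dim(\cV/\cB)\le\beta_k(X),
\]
and equality of the Betti numbers gives \eqref{eq:match}.

For a connected sum, let $X_0$ be the union of the closed balls, so that $H_k(X_0)=0$. By excision, $H_k(\hat X,\tilde X)$ is a sum of copies of $H_k(\mathbb B^d,\mathbb S^{d-1})$, which vanishes for $k\le d-1$. Hence $H_k(\tilde X)\to H_k(\hat X)$ is onto.
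\end{proof}

\subsection{Useful lemmas}
Assume \eqref{eq:match}. For a positive definite matrix $Q$ on $\R^\fN$, write $\|z\|_Q^2=z^\top Qz$. A \emph{$Q$-frame} is a matrix whose columns are a $Q$-orthonormal basis of the $Q$-orthogonal complement of $\cB$ in $\cV$. It has $\beta$ columns and is unique up to an orthogonal factor on the right.

\begin{lemma}\label{lem:elim}
$W_\fN^{-1/2}Y_\fN$ is a $(W_\fN+J)$-frame, and $\hat W_\fN^{-1/2}\hat Y_\fN$ is a $(\hat W_\fN+\hat J)$-frame.
\end{lemma}
\begin{proof}
We treat $X$; the argument for $\hat X$ is identical. If $x$ is curl-free, then $\LL^\up_{\fC\fC}x_\fC+\LL^\up_{\fC\fN}x_\fN=0$. By \eqref{eq:J}, $Tx_\fN$ is therefore the orthogonal projection of $x_\fC$ onto $(\ker\LL^\up_{\fC\fC})^\perp$.

Let $v\in\ker\LL^\up_{\fC\fC}$, extended by zero to $\fN$. Then $v^\top\LL^\up v=0$, so $W^{-1/2}v$ is a cocycle that restricts to zero on $\tilde X$. By injectivity it is a coboundary, so $v$ is a gradient. Every harmonic $y$ is thus orthogonal to all such $v$, and hence $y_\fC=Ty_\fN$. For curl-free $x$ and harmonic $y$ it follows that
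\[
x^\top y=x_\fN^\top y_\fN+(Tx_\fN)^\top(Ty_\fN)
=(W_\fN^{-1/2}x_\fN)^\top(W_\fN+J)(W_\fN^{-1/2}y_\fN).
\]
The $\beta$ columns of $W_\fN^{-1/2}Y_\fN$ lie in $\cV$. Taking $x$ harmonic shows that they are orthonormal for $W_\fN+J$. Letting $x$ range over the gradients shows that they are orthogonal to $\cB$.
\end{proof}

\begin{lemma}\label{lem:align}
Let $Q_0,Q_1$ be positive definite and let $F_0$ be a $Q_0$-frame. There are a $Q_1$-frame $F_1$ and a symmetric positive definite matrix $M$ such that the columns of $F_0-F_1M$ lie in $\cB$. They satisfy
\begin{equation}\label{eq:recip}
F_1^\top Q_1F_0=M,\qquad F_1^\top Q_0F_0=M^{-1}.
\end{equation}
\end{lemma}
\begin{proof}
Every frame gives a basis of $\cV/\cB$. So for any $Q_1$-frame $F_1$ we have $F_0\equiv F_1M$ modulo $\cB$, with $M$ invertible. Absorbing the orthogonal polar factor of $M$ into $F_1$ makes $M$ symmetric positive definite. Multiplying the congruence by $F_1^\top Q_1$ gives the first identity. Multiplying $F_1\equiv F_0M^{-1}$ by $F_0^\top Q_0$ and transposing gives the second.
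\end{proof}

The next lemma treats the two kinds of change separately.

\begin{lemma}\label{lem:steps}
For $i=0,1$ let $Q_i=D_i+J_i$, where $D_i$ is positive diagonal and $J_i\succeq0$. Let $F_0,F_1$ be as in Lemma~\ref{lem:align}. For $u\in\R^\beta$ put $h_i=F_iu$ and $y_i=D_i^{1/2}h_i$.
\begin{enumerate}
\item[(a)] Suppose that $D_0=D_1=D$, and that $E=D^{-1/2}(J_1-J_0)D^{-1/2}$ vanishes outside $S\times S$. Then $\|y_1-y_0\|\le\|E\|\,\|(y_0)_S\|$.
\item[(b)] Suppose that $J_0=J_1$, that $D_0$ and $D_1$ agree outside $S$, and that $s^{-2}D_0\preceq D_1\preceq s^2D_0$ with $s\ge1$. Then $\|y_1-y_0\|\le(s-1)\|(y_0)_S\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $b=h_0-F_1Mu\in\cB$ and $g=Q_1^{-1}(Q_1-Q_0)h_0$. For $b'\in\cB$ we have $b'^\top Q_0h_0=0$, so
\[
b'^\top Q_1g=b'^\top Q_1h_0=b'^\top Q_1b .
\]
By \eqref{eq:recip}, $F_1^\top Q_1g=(M-M^{-1})u$. The $Q_1$-orthogonal projection of $g$ onto $\cV$ is therefore $b+F_1(M-M^{-1})u$. On the other hand, $h_0-h_1=b+F_1(M-I)u$. Since $|r-1|\le|r-r^{-1}|$ for all $r>0$,
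\[
\|h_0-h_1\|_{Q_1}^2=\|b\|_{Q_1}^2+\|(M-I)u\|^2
\le\|b\|_{Q_1}^2+\|(M-M^{-1})u\|^2\le\|g\|_{Q_1}^2 .
\]
Because $Q_1\succeq D$, the left side is at least $\|y_1-y_0\|^2$, and
\[
\|g\|_{Q_1}^2=h_0^\top(J_1-J_0)Q_1^{-1}(J_1-J_0)h_0\le\|Ey_0\|^2\le\|E\|^2\|(y_0)_S\|^2 .
\]

(b) Using $\|h_i\|_{Q_i}=\|u\|$ and $J_0=J_1$, we expand
\[
\|y_1-y_0\|^2+(h_1-h_0)^\top J_0(h_1-h_0)=2\|u\|^2-2h_1^\top\bigl((D_0D_1)^{1/2}+J_0\bigr)h_0 .
\]
By \eqref{eq:recip},
\[
2\|u\|^2\le u^\top(M+M^{-1})u=h_1^\top(D_0+D_1+2J_0)h_0 .
\]
Let $r_\sigma\in[s^{-1},s]$ be the diagonal entries of $(D_1D_0^{-1})^{1/2}$; they equal $1$ outside $S$. The two displays give
\[
\|y_1-y_0\|^2\le h_1^\top(D_1^{1/2}-D_0^{1/2})^2h_0
=\sum_{\sigma\in S}(r_\sigma+r_\sigma^{-1}-2)\,y_1(\sigma)\,y_0(\sigma).
\]
Write $\eta=\|y_1-y_0\|$ and $q=\|(y_0)_S\|$. Then $\|(y_1)_S\|\le q+\eta$, and Cauchy--Schwarz yields $\eta^2\le s^{-1}(s-1)^2q(q+\eta)$. Equivalently,
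\[
\bigl(\eta-(s-1)q\bigr)\bigl(\eta+s^{-1}(s-1)q\bigr)\le0 .
\]
Hence $\eta\le(s-1)q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Put $s=\sqrt{1+\epsilon_k'}$ and consider
\[
Q_0=\hat W_\fN+\hat J,\qquad Q_1=\hat W_\fN+J,\qquad Q_2=W_\fN+J .
\]
By Lemma~\ref{lem:elim}, $F_0=\hat W_\fN^{-1/2}\hat Y_\fN$ is a $Q_0$-frame. Applying Lemma~\ref{lem:align} twice gives a $Q_1$-frame $F_1$ and then a $Q_2$-frame $F_2$. By Lemma~\ref{lem:elim} and the uniqueness of frames, $W_\fN^{1/2}F_2=Y_\fN O$ for an orthogonal $O$.

For $u\in\R^\beta$ let $y_0=\hat Y_\fN u$, $y_1=\hat W_\fN^{1/2}F_1u$, $y_2=Y_\fN Ou$ and $q=\|\hat Y_Su\|$. Lemma~\ref{lem:steps}(a) gives $\|y_1-y_0\|\le\rho'q$, and hence $\|(y_1)_S\|\le(1+\rho')q$. Lemma~\ref{lem:steps}(b) then gives $\|y_2-y_1\|\le(s-1)(1+\rho')q$. Adding the two bounds,
\[
\|y_2-y_0\|\le\bigl(s(1+\rho')-1\bigr)q,
\]
which is \eqref{eq:vector}. Summing the squares over the standard basis of $\R^\beta$ gives \eqref{eq:main}. Optimality was shown in Section~\ref{sec:ex}.\qed

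\section{Proofs of Corollaries~\ref{cor:sparse} and~\ref{cor:CM}}\label{app:cor}
The weights in this section are standard. We begin with the Cauchy--Schwarz estimate used in \cite{HJ,CM}. For $\ell\in\{k-1,k\}$, a set $\mathcal E$ of $(\ell+1)$-cells, and any vector $x$,
\[
\sum_{\tau\in\mathcal E}(A_{\ell+1}^\top x)_\tau^2
=\sum_{\tau\in\mathcal E}w_{\ell+1}(\tau)\Bigl(\sum_{\sigma\subset\tau}\frac{\pm x_\sigma}{\sqrt{w_\ell(\sigma)}}\Bigr)^2
\le\lambda_\ell\sum_\sigma\frac{x_\sigma^2}{w_\ell(\sigma)}\sum_{\tau\in\mathcal E,\ \tau\supset\sigma}w_{\ell+1}(\tau).
\]
Taking all cells gives $\|A_{\ell+1}\|^2\le\lambda_\ell$, so $\gamma_+\le\lambda_k$. The created cofaces of a common $\ell$-cell $\sigma$ have total weight at most $w_\ell(\sigma)-\tilde w_\ell(\sigma)$. So the block $R_\ell=A_{\ell+1}[\fN_\ell,\fC_{\ell+1}]$ satisfies
\begin{equation}\label{eq:R}
R_\ell R_\ell^\top\preceq\lambda_\ell\diag(1-\tilde w_\ell/w_\ell)\preceq\lambda_\ell\epsilon_\ell I .
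\end{equation}
The same holds in $\hat X$ with $\fD$ in place of $\fC$.

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
Let $\Gamma=A_{k+1}[\fC_k,\fC_{k+1}]$. Every coface of a created cell is created, so $\LL^\up_{\fC\fC}=\Gamma\Gamma^\top$ and $\LL^\up_{\fC\fN}=\Gamma R_k^\top$. Thus $T=-(\Gamma^\top)^+R_k^\top$ and $T^\top T\preceq R_kR_k^\top/\gamma_+$. Put $r=\lambda_k\epsilon_k/\gamma_+$ and $\tilde W=\diag(\tilde w_k)$. By \eqref{eq:R},
\[
0\preceq J\preceq\frac{\lambda_k}{\gamma_+}(W_\fN-\tilde W)\preceq r\tilde W\preceq r\hat W_\fN .
\]
Likewise $0\preceq\hat J\preceq r\hat W_\fN$, and therefore $\rho'\le r$. Also $\epsilon_k'\le\epsilon_k\le r$. For $r\le1$ we obtain $\xi\le(1+r)^{3/2}-1\le2r$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:CM}]
Let $\cG$ be the span of the columns of $A_k^\top$ indexed by $\fC_{k-1}$. These are gradients supported on $\fC$, so $\cG\subseteq\ker\LL^\up_{\fC\fC}$. If $v$ is supported on $\fC$ and orthogonal to $\cG$, then $A_kv$ vanishes on $\fC_{k-1}$. By \eqref{eq:R},
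\begin{equation}\label{eq:down}
v^\top\LL^\down_{\fC\fC}v=\|R_{k-1}v\|^2\le\lambda_{k-1}\epsilon_{k-1}\|v\|^2 .
\end{equation}
Suppose that $\bar\epsilon<\delta$. For such $v$ we get $v^\top\LL^\up_{\fC\fC}v\ge(\gamma-\lambda_{k-1}\epsilon_{k-1})\|v\|^2$, with a positive coefficient. Hence $\ker\LL^\up_{\fC\fC}=\cG$. The same argument applies to $\hat X$, and so $\gamma_+\ge\gamma-\lambda_{k-1}\epsilon_{k-1}$.

\emph{Injectivity.} A cocycle of $X$ whose restriction lies in $\cB$ differs by a coboundary from a cocycle $z$ supported on $\fC$. Then $W^{1/2}z\in\ker\LL^\up_{\fC\fC}=\cG$, so $z$ is a coboundary. The same holds for $\hat X$. Both restriction maps are therefore injective, and $\dim\cV=\dim\hat\cV$.

\emph{Equal images.} Let $z$ be a cocycle of $\tilde X$ that is $\hat W_\fN$-orthogonal to $\hat\cV$. Let $x$ be $\hat W_\fN^{1/2}z$, extended by zero to $\fD$. Then $x\perp\ker\hat\LL^\up$, and $\hat A_{k+1}^\top x$ vanishes on $\fN_{k+1}$. Every non-zero eigenvalue of $\hat\LL^\up$ is an eigenvalue of $\hat\LL$. Using \eqref{eq:R} in $\hat X$,
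\[
\delta\|x\|^2\le\|\hat A_{k+1}^\top x\|^2\le\lambda_k\epsilon_k\|x\|^2,
\]
which forces $x=0$. So $\hat\cV$ is the whole cocycle space of $\tilde X$. It contains $\cV$, and the dimensions agree, so Assumption~\ref{ass:match} holds.

\emph{The bounds.} Since $\bar\epsilon<\gamma$,
\[
\frac{\lambda_k\epsilon_k}{\gamma_+}\le\frac{\bar\epsilon-\lambda_{k-1}\epsilon_{k-1}}{\gamma-\lambda_{k-1}\epsilon_{k-1}}\le\frac{\bar\epsilon}{\gamma}<1 .
\]
Corollary~\ref{cor:sparse} gives $\Err_\fN\le4(\bar\epsilon/\gamma)^2\mu\le4\beta(\bar\epsilon/\delta)^2$. If instead $\bar\epsilon\ge\delta$, use $\Err_\fN\le2\beta$. Finally, $4\beta\min\{1,\bar\epsilon/\delta\}^2\le4\beta\bar\epsilon/\delta\le\mathsf{CM}/64$.
\end{proof}

\begin{proof}[Proof of the remark after Corollary~\ref{cor:CM}]
Let $f$ be the indicator of the common vertices of one summand that retains a vertex. Each common edge lies within a summand, so the gradient $W_1^{1/2}B_1^\top f$ is supported on $\fC$. Subtract its projection onto $\cG$ and call the result $v$. This changes $f$ only at created vertices, so $f$ remains non-constant. As $X$ is connected, $v\ne0$. Since $v$ is a gradient, \eqref{eq:down} gives $v^\top\LL_{\fC\fC}v=v^\top\LL^\down_{\fC\fC}v\le2\epsilon_0\|v\|^2$.
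\end{proof}

\section{Proof of the uniform bound (Theorem~\ref{thm:uniform})}\label{app:uniform}
For each $i$ with $\alpha_i<\pi/2$, let $z_i\in\mathcal Z_U$ and $c_i\in\mathcal K_U$ be the principal vectors. Then $z_i^\top c_i=\cos\alpha_i$, and $z_i^\top c_l=0$ for $i\ne l$.

\begin{proof}[Proof of (i)]
A $k$-cell of $\hat X$ outside $U$ has the same faces, cofaces and weight in both complexes. So the vectors in $\mathcal Z_U$ are also curl-free in $X$, and those in $\mathcal K_U$ are also divergence-free in $X$. Let $P,\hat P$ be the orthogonal projections onto $\cH,\hat\cH$. For $z\in\mathcal Z_U$ and $c\in\mathcal K_U$, the Hodge decomposition gives
\[
z^\top c=(Pz)^\top(Pc)\le\tfrac14\|P(z+c)\|^2,
\]
and the same holds with $\hat P$.

The claim is trivial if $\alpha_j=\pi/2$. Otherwise, for $u\in\R^j$, let $v=\sum_{i\le j}u_i(z_i+c_i)$. Then $\|v\|^2=2\sum_{i\le j}(1+\cos\alpha_i)u_i^2$, so these vectors form a space of dimension $j$. On this space,
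\[
v^\top(P+\hat P)v\ge8\sum_{i\le j}u_i^2\cos\alpha_i\ge\frac{4\cos\alpha_j}{1+\cos\alpha_j}\|v\|^2=\bigl(2-2\tan^2(\alpha_j/2)\bigr)\|v\|^2 .
\]
The $j$-th largest eigenvalue of $P+\hat P$ is $1+\cos\theta_j=2-2\sin^2(\theta_j/2)$. The min--max principle gives $\sin(\theta_j/2)\le\tan(\alpha_j/2)$, and \eqref{eq:procrustes} gives $\Err\le4\Theta(U)$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $X_t$ be $\hat X$ with the weights on $U$ multiplied by $t>0$, and let $\cH_t$ be its harmonic space. This is a surgery at $U$. Let $D_t$ be diagonal, with entries $\sqrt t$ on $U$ and $1$ elsewhere. The gradients of $X_t$ are $D_t\im\hat A_k^\top$, and its curls are $D_t^{-1}\im\hat A_{k+1}$.

Fix $i\le\beta$. A gradient $g$ of $\hat X$ with $g_U=0$ belongs to $\mathcal Z_U$ and is orthogonal to $c_i$. So $\cos\alpha_i\,g^\top z_i=g^\top c_i=0$. The functional $g\mapsto g^\top z_i$ on $\im\hat A_k^\top$ therefore depends only on $g_U$, and $|g^\top z_i|\le L\|g_U\|$ for some constant $L$. Since $z_i$ vanishes on $U$,
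\[
|(D_tg)^\top z_i|=|g^\top z_i|\le Lt^{-1/2}\|D_tg\| .
\]
As $z_i$ is curl-free in $X_t$, its distance from $\cH_t$ is at most $Lt^{-1/2}$. Because $\dim\cH_t=\beta$, we conclude that $\cH_t\to\operatorname{span}(z_1,\dots,z_\beta)$ as $t\to\infty$. Exchanging gradients with curls, $z_i$ with $c_i$, and $D_t$ with $D_t^{-1}$ shows that $\cH_t\to\operatorname{span}(c_1,\dots,c_\beta)$ as $t\to0$.

In the metric of \eqref{eq:procrustes}, the squared distance between the two limits is $4\sum_{j\le\beta}\sin^2(\alpha_j/2)$. By the triangle inequality, one of them has squared distance at least $\sum_{j\le\beta}\sin^2(\alpha_j/2)$ from $\hat\cH$. This is at least $\Theta(U)/2$, since $\cos^2(\alpha_j/2)\ge1/2$.
\end{proof}

\begin{proof}[Proof of (iii)]
The columns of $Z=\hat Y-G$ lie in $\mathcal Z_U$, and those of $K=\hat Y-C$ lie in $\mathcal K_U$. By the Hodge decomposition,
\[
Z^\top K=I,\qquad Z^\top Z=I+G^\top G,\qquad K^\top K=I+C^\top C .
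\]
Let $\alpha_j'\ge\alpha_j$ be the principal angles between the two column spaces. Their cosines are the singular values of the invertible matrix $(Z^\top Z)^{-1/2}(K^\top K)^{-1/2}$, so $\alpha_\beta<\pi/2$. The sum of their secants is the trace norm of its inverse. Hence
\[
\sum_{j\le\beta}\sec\alpha_j\le\|K\|_F\|Z\|_F\le\beta+\tfrac12\bigl(\|G\|_F^2+\|C\|_F^2\bigr).
\]
The claim follows from $4\tan^2(\alpha/2)=4(\sec\alpha-1)/(\sec\alpha+1)\le2(\sec\alpha-1)$.
\end{proof}

\section{Proofs of the propositions in Sections~\ref{sec:app} and~\ref{sec:ex}}\label{app:app}

\begin{proof}[Proof of Proposition~\ref{prop:surf}]
Assumption~\ref{ass:match} holds by Proposition~\ref{prop:match}. Every edge has weight $2$ in both complexes, so $\epsilon_1'=0$ and $A_2=B_2/\sqrt2$. No edge is destroyed, so $\hat J=0$. The seam consists of the six edges of the removed triangles.

Write $T=-(\Gamma^\top)^+R_1^\top$ as in the proof of Corollary~\ref{cor:sparse}, and orient the tube coherently. Then $\sqrt2\,\Gamma^\top$ is the incidence matrix of its dual graph, a $6$-cycle, whose smallest non-zero Laplacian eigenvalue is $1$. Thus $\|(\Gamma^\top)^+\|=\sqrt2$. Each tube triangle contains exactly one seam edge, and each seam edge lies in exactly one tube triangle, so $\|R_1\|=1/\sqrt2$. Hence $\rho'=\|T\|^2\le1$, and \eqref{eq:main} gives $\Err_\fN\le\mu$.

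An edge of $M_i$ lies in the seam with probability $2/n_i$. The squared norms of the rows of $\hat Y$ on $M_i$ sum to $2g_i$. Therefore $\mathbb E\mu=4g_1/n_1+4g_2/n_2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:grid}]
Index the cubes of one torus by pairs $(x,I)$, where $x$ is the lowest corner and $I\subseteq\{1,\dots,d\}$ is the set of directions, called the \emph{type}. With signs that do not depend on $x$,
\begin{align*}
(B_k^\top f)(x,I)&=\sum_{l\in I}\pm\bigl[f(x+e_l,I\setminus\{l\})-f(x,I\setminus\{l\})\bigr],\\
(B_{k+1}g)(x,I)&=\sum_{l\notin I}\pm\bigl[g(x,I\cup\{l\})-g(x-e_l,I\cup\{l\})\bigr].
\end{align*}
The weights are constant, so the gradients are $\im B_k^\top$ and the curls are $\im B_{k+1}$. As columns of $\hat Y$ we may take the vectors $\hat y_I$ that equal $n^{-d/2}$ on the $k$-cubes of type $I$ in one torus and vanish elsewhere.

On $\mathbb Z^d$ define
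\[
\chi(x)=\max\bigl\{0,\,1-m^{-1}\operatorname{dist}_\infty(x,[-1,m+1]^d)\bigr\},\qquad\varphi_i(x)=x_i\chi(x).
\]
The function $\varphi_i$ and its forward and backward differences are supported in $[-m-1,2m+1]^d$. This box has $(3m+3)^d$ points and injects into the torus. The differences are at most $1+(2m+1)/m\le4$ in absolute value. At $x\in[0,m]^d$ they equal $1$ in direction $i$ and $0$ in the other directions.

Given $I$, pick $i\in I$ and $j\notin I$, which is possible because $1\le k\le d-1$. Let $f=\pm n^{-d/2}\varphi_i$ on the cubes of type $I\setminus\{i\}$, and let $g=\pm n^{-d/2}\varphi_j$ on the cubes of type $I\cup\{j\}$. Both are zero on all other cubes. For suitable signs, $B_k^\top f$ and $B_{k+1}g$ agree with $\hat y_I$ on $U$. They are supported on $d-k+1$ and $k+1$ types, respectively. Hence
\[
\|B_k^\top f\|^2+\|B_{k+1}g\|^2\le16(d+2)(3m+3)^d/n^d .
\]
Summing over the $\beta$ columns and applying Theorem~\ref{thm:uniform}(i) and (iii) gives the upper bound.

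If the interiors of the boxes are removed, every $k$-cube with $x\in[1,m-1]^d$ is destroyed. So $\Err\ge\|\hat Y_\fD\|_F^2\ge\beta(m-1)^d/n^d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:net}]
\emph{Parameters and upper bound.} In both complexes, each seam edge lies in one triangle of weight $1$ and one of weight $t$. Each $a_i$ and $b_i$ lies in three destroyed triangles and in three created ones. Hence $\epsilon'_1=\epsilon'_0=0$ and $\epsilon_1=t$. The block $\Gamma$ does not depend on $t$, and $R_1^\top W_\fN^{1/2}=\sqrt t\,B_2[\fN_1,\fC_2]^\top$. So $J$, and likewise $\hat J$, is $t$ times a fixed matrix on the six seam edges. As $\hat W_\fN\succeq I$, we get $\rho'\le\sqrt{c_0}\,t$ with $c_0$ absolute. Proposition~\ref{prop:match} and Theorem~\ref{thm:main} give the upper bound.

\emph{Lower bound.} Let $\hat y=\hat W^{1/2}\hat h$ be harmonic in $\hat X$ and supported on $M_1$. Let $y=W^{1/2}h$ be any harmonic vector of $X$, and put $\eta=\|y_\fN-\hat y_\fN\|$. Write $h(p,q)$ for the value of $h$ on the edge oriented from $p$ to $q$. Common edges have equal weights in the two complexes, lying in $[1,2]$, so $|h-\hat h|\le\eta$ on each of them.

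Put $s_j=\sum_{i\ne j}h(a_i,b_j)$. The created edges have weight $2t$, and $\hat y$ vanishes on $M_2$. Since $y$ is divergence-free at $b_j$, Cauchy--Schwarz gives $2t|s_j|\le\sqrt{2\Delta}\,\eta$. The cocycle equations on $a_3b_1b_2$, $a_2b_1b_3$, $a_1b_2b_3$ and $a_1a_2b_3$ give
\[
s_1-s_2=h(a_2,a_1)+h(b_2,b_1)+h(b_3,b_1)-h(b_3,b_2).
\]
Therefore
\[
|\hat h(a_2,a_1)|\le\sqrt{2\Delta}\,\eta/t+4\eta\le(\sqrt{2\Delta}+4)\,\eta/t .
\]
By symmetry the same bound holds on the other two edges of $a_1a_2a_3$. Thus $\|\hat y_S\|^2\le6(\sqrt{2\Delta}+4)^2\eta^2/t^2$. The argument also applies with $M_1$ and $M_2$ exchanged. Choose $\hat Y$ with each column supported on one summand, and sum this inequality over the corresponding columns of $\hat Y$ and $YO$. This proves the lower bound.

\emph{Positivity of $\mu$.} Let $g_1\ge1$. On the unsubdivided $M_1$ with $w_2\equiv1$, choose $a_1a_2a_3$ so that some harmonic vector is non-zero on one of its edges. Suppose that $\mu=0$, and let $\hat W^{1/2}\hat h$ be harmonic on the subdivided $M_1$. On the cap, $\hat h$ is the coboundary of a function that is constant on $\{a_1,a_2,a_3\}$ and harmonic at the inner vertices. By the maximum principle, $\hat h$ vanishes on the cap. So $\hat W^{1/2}\hat h$ is also harmonic on the unsubdivided surface. These vectors form a space of dimension $2g_1$, which is the whole harmonic space of that surface, and they all vanish on the edges of $a_1a_2a_3$. This contradicts the choice of the triangle.
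\end{proof}

\end{document}
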